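# Commitment over Gaussian Unfair Noisy Channels without a Noiseless Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian unfair noisy channel (UNC), the noise variance lies in $[\gamma^2,\delta^2]$, is unknown to honest parties, and can be set by a cheater. The known commitment protocol for this channel needs random challenges from the receiver and sends its opening over a free noiseless link. We ask what is possible when the noisy channel is the only link and the receiver never speaks.

We determine the optimal throughput with both phases charged, for an honest sender of power $P$, a cheating sender of unrestricted power, and a one-message reveal phase. It is zero if $\delta^2\ge2\gamma^2$. Otherwise it is $(1/\mathbb C_W+1/\mathbb C_S)^{-1}$, where $\mathbb C_W$ is a Gaussian wiretap capacity and $\mathbb C_S$ is the Shannon capacity at variance $\delta^2$. Silence costs no rate, and the opening is asymptotically no longer than the committed string. The receiver verifies by adding noise of his own and extrapolating a decoder's behaviour to a noise level that he cannot observe. The same test gives one-way statistical zero-knowledge proofs for NP whenever $\delta^2<2\gamma^2$. In contrast, one-way commitments whose channel output looks like white Gaussian noise are impossible once $\delta^2/\gamma^2$ reaches the golden ratio.

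## I. Introduction

A commitment lets Alice hand Bob a locked box now and the key later. The box must *conceal* her string until she opens it, and it must *bind* her to a single string. Noiseless communication cannot give both guarantees against unbounded parties, but a noisy channel can [2].

Winter *et al.* [3] found the commitment capacity of discrete memoryless channels. Nascimento *et al.* [4] showed that it is infinite for the additive white Gaussian noise (AWGN) channel, over which Colomer *et al.* [5] recently committed to order $n\log n$ bits in $n$ uses. These works assume known noise statistics. Damgård *et al.* [6] dropped that assumption by introducing binary unfair noisy channels, and Crépeau *et al.* [7] found their capacity under a restriction on the public discussion. Budkuley *et al.* [1] studied the following Gaussian version.

**Definition 1 (Gaussian UNC).** Let $0<\gamma^2\le\delta^2$. The Gaussian UNC$[\gamma^2,\delta^2]$ adds i.i.d. $\mathcal N(0,\theta^2)$ noise to its input, where $\theta^2\in[\gamma^2,\delta^2]$. Honest parties do not know $\theta^2$, and a cheating party chooses it in secret. The *elasticity* is $E:=\delta^2-\gamma^2$.

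They ruled out commitment for unconstrained inputs when $\delta^2\ge 2\gamma^2$. Under a power constraint $P$, they achieved the rate
$$\mathbb C_L=\tfrac12\log(P/E)-\tfrac12\log(1+P/\gamma^2).$$

This rate leaves out much of the communication. As in [6], [7], Bob binds Alice through random challenges, so he needs a return link. Alice then opens by naming her entire codeword, free of charge. A footnote in [1] mentions charging such messages to the noisy channel and sets the matter aside. Since the channel runs in one direction only, this raises a more basic question. *Can Alice commit using the Gaussian UNC and nothing else, and at what total cost?*

Silent receivers are known to suffice for commitment over fair channels [3], [5]. They also suffice for zero-knowledge proofs over suitable fair discrete channels [9], [10]. The closest result for unfair noise is by Wu *et al.* [8], who treat a generalization of the binary UNC using a forward noiseless link and a distance test. We will see that distance tests cannot reach the threshold of the Gaussian UNC.

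**Contributions:**

- We give a one-way protocol whose commit rate and opening length are both asymptotically optimal, even among protocols with an interactive commit phase (Theorems 1 and 3). This determines the throughput when both phases are charged (Theorem 4).
- We show that two standard designs fail when Bob is silent. Codes with noise-like output fail for $\delta^2\ge\frac{1+\sqrt5}{2}\gamma^2$ under every test, and the distance test has zero rate for $\delta^2>\frac32\gamma^2$ (Theorem 2).
- We construct one-way statistical zero-knowledge proofs for NP for all $\delta^2<2\gamma^2$ (Theorem 5).

The optimality and impossibility statements concern a cheating Alice who may exceed the power constraint.

**Organization of paper:** Sections II and III fix the notation and the model, and Section IV states the results. Section V proves the negative results and outlines the construction. The protocols and their analysis are in the Appendix.

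## II. Notation and Preliminaries

Logarithms are binary, SD is statistical distance, and $h_2$ is binary entropy. Each occurrence of $Z_t$ denotes a fresh $\mathcal N(0,tI)$ vector of the appropriate dimension. Put $g(t):=\frac12\log(1+P/t)$, with $g(0)=\infty$, and
$$\mathbb C_W:=\max\{0,\ g(E)-g(\gamma^2)\},\qquad \mathbb C_S:=g(\delta^2).$$
Thus $\mathbb C_W$ is the Gaussian wiretap capacity [11] for receiver noise $E$ and eavesdropper noise $\gamma^2$.

We use three standard facts.

1. *Hoeffding's inequality.* An average of $m$ independent variables, each in an interval of length $d$, exceeds its mean by $\eta$ with probability at most $\exp(-2m\eta^2/d^2)$. The same holds for the lower tail.
2. *Entropy continuity.* Two laws on $\{0,1\}^\ell$ at distance $\Delta$ have entropies within $\Delta\ell+h_2(\Delta)$ of each other.
3. *Random codes.* Draw $J$ codewords i.i.d. from an input law, and let $\imath$ be the information density of that law across the channel. For every $r$, the expected average error of maximum-likelihood decoding is at most $\mathbb P(\imath\le r)+J2^{-r}$ [12]. The expected SD between the outputs of a uniform codeword and of the input law is at most $\mathbb P(\imath>r)+\frac12\sqrt{2^r/J}$ [13].

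Running times count real arithmetic, exponentials and Gaussian samples at unit cost. Codes are public, fixed in advance, and have descriptions of polynomial size.

## III. System Model and Problem Description

**Definition 2 (Commitment protocol).** Alice holds a uniform string $C\in\{0,1\}^\ell$, with $\ell\ge1$. The parties have private coins $K_A$ and $K_B$.

(a) *Commit phase.* Alice uses the channel $n$ times, with input $\mathbf X$ and output $\mathbf Y$. In an *interactive* protocol, the parties may also exchange noiseless messages $M$ at any time. In a *one-way* protocol there are no such messages. Bob's view at the end of the phase is $V_B$.

(b) *Reveal phase.* Alice sends one message. In a *noiseless reveal* it is an opening of $\ell'$ bits. In a *noisy reveal* it occupies $n'$ further channel uses. Bob then outputs a string or rejects.

Between honest parties, the variance is constant within a phase. In each phase, honest Alice's input has squared norm at most $P$ times its length.

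A cheating Alice has no power constraint. The binding analysis of [1] restricts her to power $P$. Our protocols are therefore secure in that model too, but we do not claim our negative results there.

**Definition 3 (Security).** A protocol is *$\epsilon$-secure* if it has all three properties below.

- *$\epsilon$-sound:* for honest parties and all admissible variances, Bob outputs $C$ with probability at least $1-\epsilon$.
- *$\epsilon$-concealing:* $I(C;V_B)\le\epsilon$ for honest Alice and every strategy of Bob.
- *$\epsilon$-binding:* for every commit strategy of Alice, and any two reveal strategies applied to the same commit phase, honest Bob outputs two different strings with probability at most $\epsilon$.

The *end-to-end capacity* $\mathbb C_{\rm tot}$ is the supremum of the rates $R$ such that, for every $\epsilon>0$, there are arbitrarily long $\epsilon$-secure one-way protocols with noisy reveal and $\ell\ge R(n+n')$. It is zero if no positive rate qualifies.

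## IV. Our Main Results

We start with the limits that apply to all protocols.

**Theorem 1 (Converse).** Every $\epsilon$-secure protocol, interactive or not, satisfies
$$(1-3\epsilon)\ell\le n\,\mathbb C_W+1+\epsilon\qquad\text{if }E>0. \tag{1}$$
For every $E\ge0$, it also satisfies
$$(1-\epsilon)\ell\le 1+\epsilon+\begin{cases}\ell'&\text{for a noiseless reveal,}\\ n'\,\mathbb C_S&\text{for a noisy reveal.}\end{cases}\tag{2}$$

There are two obvious ways to try to silence Bob.

The first is to use one long random wiretap code, which conceals by making its output look like noise. Call a one-way protocol *$\epsilon$-noise-like* if, for some $S\ge0$, the law of $\mathbf X+Z_{\gamma^2}$ given $C=c$ is within SD $\epsilon$ of $\mathcal N(0,(S+\gamma^2)I)$, on average over $c$.

The second is to keep the protocol of [1] and fix its hash functions in advance. More generally, call a protocol *distance-tested* if it has the following form. Bob sends nothing, though Alice may send noiseless messages $M$. The reveal is noiseless, and an opening specifies a string and a vector $\tilde{\mathbf x}$, which equals $\mathbf X$ for honest Alice. Bob accepts exactly when the opening is *valid*, a fixed predicate of the opening and $M$, and
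$$n(\gamma^2-\alpha)\le\|\tilde{\mathbf x}-\mathbf Y\|^2\le n(\delta^2+\alpha),$$
where $\alpha>0$ is a constant.

**Theorem 2 (Two barriers).**

(a) If $\delta^2\ge\frac{1+\sqrt5}2\gamma^2$ and $\epsilon<1/9$, no $\epsilon$-noise-like protocol is both $\epsilon$-sound and $\epsilon$-binding.

(b) If $\delta^2>\frac32\gamma^2$, distance-tested protocols achieve no positive rate $\ell/n$.

We do not claim that these two constants are tight. A different design passes both barriers and meets Theorem 1.

**Theorem 3 (Achievability).** Let $P>0$, $\delta^2<2\gamma^2$, $0<R<\mathbb C_W$ and $R'>R$. For all large $n$ there is a $2^{-\Omega(n)}$-secure one-way protocol with noiseless reveal that has $\ell\ge nR$ and $\ell'\le nR'$. Both parties run in time polynomial in $n$.

**Remark 1.** For $0<E<\gamma^2$ we have $\mathbb C_W=\mathbb C_L+\frac12\log(1+E/P)$. The one-way protocol thus beats the interactive rate of [1], and it needs no minimum power. Its constants are very large, however, and we make no claim of practicality.

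**Theorem 4 (End-to-end capacity).** Let $P>0$. If $\delta^2\ge2\gamma^2$, then $\mathbb C_{\rm tot}=0$. Otherwise
$$\mathbb C_{\rm tot}=\left(\frac1{\mathbb C_W}+\frac1{\mathbb C_S}\right)^{-1}.$$
A free two-way noiseless link in the commit phase would not increase this value.

A commitment therefore costs exactly one secret transmission of the string plus one ordinary transmission. At zero elasticity the first cost vanishes.

**Corollary 1.** The end-to-end commitment capacity of the AWGN channel with variance $\gamma^2$ equals its Shannon capacity $\frac12\log(1+P/\gamma^2)$.

Our test can also verify statements about data that Alice never opens.

**Theorem 5 (One-way zero knowledge).** Let $P>0$ and $\delta^2<2\gamma^2$. There is a protocol for circuits $\Phi$ with at most $\lambda$ wires in which Alice uses the channel $\mathrm{poly}(\lambda)$ times and nothing else is sent. Both parties run in polynomial time, and the following hold for large $\lambda$.

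(i) If Alice holds a satisfying input, Bob accepts with probability at least $1-2^{-\lambda}$, at every admissible variance.

(ii) If $\Phi$ is unsatisfiable, Bob accepts with probability at most $2^{-\lambda}$, whatever Alice does.

(iii) If Alice is honest, then for any variance chosen by Bob, his view can be sampled within SD $2^{-\lambda}$ from $\Phi$ and that variance, in expected polynomial time.

If $\delta^2\ge2\gamma^2$, such a protocol would decide satisfiability in randomized polynomial time, in the same model of computation.

## V. Proofs

### A. Converse: Proof of Theorem 1

We split the noise as in [1], [6], [7], and handle interaction as in Maurer's bound on secret keys [14].

Let $E_0:=\min\{E,\gamma^2\}>0$. Run the honest protocol at variance $\gamma^2+E_0$, generating each output in three steps:
$$W_i=X_i+Z_{E_0},\qquad \hat Y_i=W_i+Z_{\gamma^2-E_0},\qquad Y_i=\hat Y_i+Z_{E_0}.$$
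A cheating Alice can produce this experiment while knowing $\mathbf W$: she sends $W_i$ at variance $\gamma^2$. A cheating Bob can produce it while knowing $\hat{\mathbf Y}$: he sets the variance to $\gamma^2$ and adds the last noise himself.

Put $A=(C,K_A)$ and $B=(K_B,\hat{\mathbf Y},\mathbf Y)$. Concealment gives $H(C|B,M)\ge\ell-\epsilon$.

The joint law factors into a term involving $(A,\mathbf W,M)$ and a term involving $(\mathbf W,M,B)$. So $A$ and $B$ are independent given $(\mathbf W,M)$. Let cheating Alice draw a fresh $A'=(C',K_A')$ from the law of $A$ given $(\mathbf W,M)$. Then $(A',M,B)$ has the same law as $(A,M,B)$.

By soundness, honest reveals from $A$ and $A'$ yield $C$ and $C'$, each with probability at least $1-\epsilon$. Binding then forces $\mathbb P(C\neq C')\le3\epsilon$. Fano's inequality gives $H(C|\mathbf W,M)\le1+3\epsilon\ell$, and hence
$$I(A;\mathbf W|B,M)\ge(1-3\epsilon)\ell-1-\epsilon. \tag{3}$$

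Now track the left side of (3) through the protocol, using the variables generated so far. It starts at zero. A message from Bob is a function of $(B,M)$ and leaves it unchanged. A message from Alice is a function of $(A,M)$, so by the chain rule it cannot increase it.

With $B$ and $M$ denoting their values just before channel use $i$, the quantity just after that use is
$$I(A;W^{i-1}|B,M,\hat Y_i,Y_i)+I(A;W_i|W^{i-1},B,M,\hat Y_i,Y_i).$$
The input $X_i$ is a function of $(A,M)$ and the noise is fresh. So the first term is at most $I(A;W^{i-1}|B,M)$, and the second is at most $I(X_i;W_i|\hat Y_i)$.

The latter is zero if $E_0=\gamma^2$. Otherwise let $P_i=\mathbb E X_i^2$. The best linear estimate of $W_i$ from $\hat Y_i$ has mean squared error $(P_i+E)(\gamma^2-E)/(P_i+\gamma^2)$. Given $(X_i,\hat Y_i)$, the variable $W_i$ is Gaussian with variance $E(\gamma^2-E)/\gamma^2$. Therefore
$$I(X_i;W_i|\hat Y_i)\le\tfrac12\log\frac{1+P_i/E}{1+P_i/\gamma^2}.$$
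This bound is increasing and concave in $P_i$. Summing over $i$ and comparing with (3) proves (1).

For (2), run both phases honestly at variance $\delta^2$, and let $O$ be what Bob receives in the reveal phase. Concealment and Fano's inequality give
$$\ell-\epsilon\le H(C|V_B)\le I(C;O|V_B)+1+\epsilon\ell.$$
The mutual information is at most $\ell'$ for a noiseless reveal, and at most $n'g(\delta^2)$ for a noisy one. ∎

### B. Barriers: Proof of Theorem 2

**(a)** Rescale so that $\gamma^2=1$, and set
$$\mu=\frac{3-\sqrt5}2,\qquad t=\frac1{1-\mu^2},\qquad \beta=\frac S{S+t}.$$
Take distinct strings $c_0,c_1$. For $j\in\{0,1\}$, let $A_j$ be honest Alice's state when committing to $c_j$, and let $\mathbf X_j$ be her input. Let $\epsilon_j$ be the SD between $\mathbf X_j+Z_1$ and $\mathcal N(0,(S+1)I)$.

Cheating Alice draws $\mathbf V\sim\mathcal N(0,(S+t)I)$. Independently for each $j$, she draws $A_j$ from its conditional law given $\mathbf X_j+Z_t=\mathbf V$. She sets the variance to $1$ and sends
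$$(1-\mu-\mu\beta)\mathbf V+\mu(\mathbf X_0+\mathbf X_1).$$
Bob receives $\mathbf Y=(1-\mu-\mu\beta)\mathbf V+\mu\mathbf X_0+\mathbf U$, where $\mathbf U=\mu\mathbf X_1+Z_1$. We show in three steps that $(A_0,\mathbf Y)$ is close to an honest execution. Note that $A_0$ is independent of $\mathbf U$ given $\mathbf V$.

*Step 1.* Since $t\ge1$, the pair $(\mathbf V,\mathbf U)$ is within $\epsilon_1$ of $(\mathbf X_1+Z_t,\ \mu\mathbf X_1+Z_1)$ with $\mathbf X_1$ honestly distributed.

*Step 2.* For that pair, the identity $1/t+\mu^2=1$ shows that $\mathbf V/t+\mu\mathbf U$ is $\mathbf X_1$ plus unit-variance noise. The vector $\mathbf U-\mu\mathbf V$ is Gaussian and independent of both summands. So the pair is obtained from $\mathbf X_1+Z_1$ by a fixed random map. At a further cost $\epsilon_1$, we may replace $\mathbf X_1$ by an $\mathcal N(0,SI)$ vector. Then $\mathbf V\sim\mathcal N(0,(S+t)I)$ and $\mathbf U=\mu\beta\mathbf V+Z_{1+\mu^2\beta t}$.

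*Step 3.* At a cost $\epsilon_0$, we may take $A_0$ honest and $\mathbf V=\mathbf X_0+Z_t$. Now $\mathbf Y=\mathbf X_0+Z_{\theta^2}$, where
$$1\le\theta^2=1+t\big((1-\mu)^2+\mu^2\beta\big)\le1+\frac{(1-\mu)^2+\mu^2}{1-\mu^2}=\frac{1+\sqrt5}2 .$$

Thus $(A_0,\mathbf Y)$ is within $\epsilon_0+2\epsilon_1$ of an honest execution at an admissible variance. The symmetric statement holds for $A_1$. Averaged over a uniform pair $c_0\ne c_1$, each of the two honest reveals fails with probability at most $4\epsilon$. Both succeed with probability at least $1-8\epsilon>\epsilon$, which contradicts binding.

**(b)** Since $E>\gamma^2/2$, we can fix $\alpha'>0$ and an integer $L$ with
$$2(\gamma^2+\alpha')\frac L{L-1}\le4E.$$
Let $\mathcal L(M,\mathbf y)$ be the set of strings that have a valid opening with $\|\tilde{\mathbf x}-\mathbf y\|^2\le n(\gamma^2+\alpha')$.

At variance $\gamma^2$, for small $\epsilon$ and large $n$, we have $C\in\mathcal L(M,\mathbf Y)$ with probability at least $1/2$. If every such list had fewer than $L$ elements, then $H(C|M,\mathbf Y)\le1+\log L+\ell/2$. This contradicts concealment for large $\ell$.

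So for some $M$ and $\mathbf y$, there are valid openings of $L$ distinct strings whose vectors $\mathbf x_i$ lie in that ball around $\mathbf y$. Blichfeldt's classical inequality
$$\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|^2\le L\sum_i\|\mathbf x_i-\mathbf y\|^2$$
gives two of them at squared distance at most $4nE$. Alice sends this $M$ and transmits their midpoint at variance $\gamma^2$. Both openings pass the distance test with probability tending to one. ∎

### C. Achievability: Proofs of Theorems 3 and 4

**Overview:** Whatever Alice does, Bob receives $\mathbf Y=\mathbf W+Z_{\gamma^2}$, where $\mathbf W$ is her input plus the excess channel noise. For honest Alice, the excess has variance at most $E$. A wiretap code can therefore make her string decodable from $\mathbf W$ and hidden from $\mathbf Y$. She would be bound if Bob could check her claim against the decoding of $\mathbf W$.

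Bob cannot see $\mathbf W$, but over many short blocks he can estimate *how often* that check would fail. He adds noise to $\mathbf Y$ at several levels, decodes, and measures the disagreement with Alice's claim. These rates are typically close to one. Their expectations are analytic in the total noise variance, so he can extrapolate them back to a variance near zero. This idea is known as simulation-extrapolation in statistics [15] and as zero-noise extrapolation in quantum computing [16]. We need a version that holds uniformly over adversarial inputs.

**Lemma 1 (Extrapolation).** Fix $0<\kappa<\gamma^2$. For each dimension $k$ and each $\eta\in(0,1)$, there are $L=O(k+\log\frac1\eta)$ variances $\tau_i\ge0$ and real weights $a_i$, with $\Gamma:=\sum_i|a_i|\le2^{O(L)}$, such that the following holds. For every measurable $f:\mathbb R^k\to[0,1]$, the randomized *score*
$$\hat f(y):=\sum_i a_i f(y+Z_{\tau_i})\in[-\Gamma,\Gamma]$$
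satisfies
$$\big|\mathbb E\hat f(w+Z_{\gamma^2})-\mathbb Ef(w+Z_\kappa)\big|\le\eta\qquad\text{for all }w\in\mathbb R^k .$$
The implied constants depend only on $\kappa/\gamma^2$.

An outer code of small relative distance turns agreement on most blocks into a unique string. The test never uses the randomness of the inner wiretap encoder. Alice need not reveal that randomness, which is why the opening is short. Appendices A–C give the protocol and prove Theorem 3.

**Proof of Theorem 4.** If $\mathbb C_W=0$, then (1) bounds $\ell$ by a constant. Otherwise (1) and (2) give
$$n+n'\ge\big((1-3\epsilon)\ell-2\big)\big(1/\mathbb C_W+1/\mathbb C_S\big),$$
also for interactive protocols.

For achievability, send the opening of Theorem 3 with an AWGN code of rate close to $\mathbb C_S$ and small maximal error at variance $\delta^2$. Use nearest-neighbour decoding. Its decoding regions are convex and contain their codewords, so the error is no larger at smaller variances.

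The binding proof in Appendix C covers openings received in this way. The rate approaches $R/(1+R'/\mathbb C_S)$. Let $R'\downarrow R$ and then $R\uparrow\mathbb C_W$. ∎

## Appendix

### A. Our Achievability Protocol

We concatenate two codes. The inner one is a standard wiretap code.

**Lemma 2 (Inner code).** Let $0<t_0<\gamma^2$ and $0<R_1<g(t_0)-g(\gamma^2)$. There is $a>0$ such that the following holds for all large $k$, with $b=\lfloor kR_1\rfloor$.

Each $s\in\{0,1\}^b$ has a list of points in $\{x\in\mathbb R^k:\|x\|^2\le kP\}$, with $2^{O(k)}$ points in total. Let $\mathrm{Enc}(s)$ be uniform on list $s$, and let $\mathrm{dec}$ return the label of the nearest point. There is a density $Q$ such that, for every $s$:

(i) $\mathbb P(\mathrm{dec}(\mathrm{Enc}(s)+Z_t)\ne s)\le2^{-ak}$ for all $0<t\le t_0$;

(ii) the density $p_s$ of $\mathrm{Enc}(s)+Z_{\gamma^2}$ has $\mathrm{SD}(p_s,Q)\le2^{-ak}$.

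Choose the constants in this order:

1. $R_1$ with $R<R_1<\min\{\mathbb C_W,R'\}$;
2. $\kappa>0$ with $R_1<g(E+\kappa)-g(\gamma^2)$;
3. $\eta>0$ with $(1-20\eta)R_1>R$;
4. $k$ so large that Lemma 2 applies with $t_0=E+\kappa$, and $2^{-ak}\le\eta$, $b\ge1/\eta$ and $(1-20\eta)b/k>R$.

Apply Lemma 1 to $\kappa,k,\eta$, and define $f_s(y):=\mathbf 1\{\mathrm{dec}(y)\ne s\}$. Only the number of blocks $m=\lfloor n/k\rfloor$ grows with $n$. Set
$$\ell=\lfloor(1-20\eta)mb\rfloor,\qquad\rho=\lceil4\eta mb\rceil.$$

**Lemma 3 (Outer code).** For large $m$ there is an affine map $\sigma:\mathbb F_2^\ell\times\mathbb F_2^\rho\to(\mathbb F_2^b)^m$ with two properties.

(i) The images of distinct arguments differ in more than $10\eta m$ blocks.

(ii) Let $C,U$ be independent and uniform, and let $\mathbf s=\sigma(C,U)$. Given these, let the blocks of $\mathbf Y$ be independent with densities $p_{s_j}$. Then $\mathrm{SD}(P_{C\mathbf Y},P_CP_{\mathbf Y})\le2^{-\Omega(m)}$.

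**Commit phase:**

(C1) Alice draws a uniform $U\in\mathbb F_2^\rho$ and computes $(s_1,\dots,s_m)=\sigma(C,U)$.

(C2) She transmits independent encodings $\mathrm{Enc}(s_1),\dots,\mathrm{Enc}(s_m)$, padded with zeros to length $n$. Bob stores the received blocks $Y_1,\dots,Y_m\in\mathbb R^k$.

**Reveal phase:**

(R1) Alice sends $(C,U)$. Write $(\tilde c,\tilde u)$ for the opening that Bob receives.

(R2) Bob computes $\tilde{\mathbf s}=\sigma(\tilde c,\tilde u)$ and
$$T=\frac1m\sum_{j=1}^m\hat f_{\tilde s_j}(Y_j).$$

(R3) He outputs $\tilde c$ if $T\le3\eta$, and rejects otherwise.

### B. Rate of the Protocol

For large $n$ we have $\ell\ge nR$ and $\ell'=\ell+\rho\le mb\le nR'$. Each party evaluates one affine map and does a constant amount of work per block. The outer code is never decoded.

### C. Security Analysis

Let $\xi:=\exp(-m\eta^2/(2\Gamma^2))=2^{-\Omega(n)}$.

**(i) Soundness.** Fix $\mathbf s$ and the variance $\theta^2$. Write $Y_j=W_j+Z_{\gamma^2}$, where $W_j=\mathrm{Enc}(s_j)+Z_{\theta^2-\gamma^2}$.

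Since $\theta^2-\gamma^2+\kappa\le t_0$, Lemma 2(i) gives $\mathbb Ef_{s_j}(W_j+Z_\kappa)\le\eta$. Lemma 1, averaged over $W_j$, then gives $\mathbb ET\le2\eta$. The scores are independent, so by Hoeffding's inequality Bob rejects with probability at most $\xi$.

**(ii) Concealment.** Bob's only action is to choose the variance. Any view he can obtain is a degraded version of the view at $\gamma^2$, so it suffices to treat that case.

Let $\Delta$ be the distance in Lemma 3(ii). Apply entropy continuity to each posterior law of $C$, and use the concavity of $h_2$. This gives
$$I(C;\mathbf Y)\le\Delta\ell+h_2(\Delta)=2^{-\Omega(n)}.$$

**(iii) Binding.** For any strategy of Alice, write $Y_j=w_j+Z_{\gamma^2}$, where $w_j$ includes the excess channel noise. Alice gets no feedback. The last noise term is therefore independent of $\mathbf w$ and of the two openings that Bob receives, even if these arrive through a noisy reveal. Condition on $\mathbf w$ and on both openings.

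Suppose the openings name different strings. Their images $\mathbf s,\mathbf s'$ under $\sigma$ then differ in more than $10\eta m$ blocks. The functions $f_s$ are nonnegative, and $f_s+f_{s'}\ge1$ everywhere when $s\ne s'$. Hence
$$\frac1m\sum_j\mathbb Ef_{s_j}(w_j+Z_\kappa)+\frac1m\sum_j\mathbb Ef_{s'_j}(w_j+Z_\kappa)>10\eta .$$
One of the two averages exceeds $5\eta$. For that opening, Lemma 1 gives $\mathbb ET>4\eta$, so Bob accepts it with probability at most $\xi$. This proves Theorem 3. ∎

### D. Proof of Lemma 1

Rescale so that $\gamma^2=1$ and $\kappa\in(0,1)$. The function
$$F(z)=\int f(w+x)\,(2\pi z)^{-k/2}\exp\!\big(-\|x\|^2/(2z)\big)\,dx$$
is analytic on $\operatorname{Re}z>0$, and $F(t)=\mathbb Ef(w+Z_t)$ for real $t>0$. Integrating the modulus of the kernel gives
$$|F(z)|\le(|z|/\operatorname{Re}z)^{k/2}.$$

For $0\le i<L$, put
$$\tau_i=\frac{\kappa i}{8L},\qquad z_i=1+\tau_i,\qquad a_i=\prod_{j\ne i}\frac{\kappa-z_j}{z_i-z_j}.$$
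Then $\mathbb E\hat f(w+Z_1)=\sum_ia_iF(z_i)$. This is the value at $\kappa$ of the polynomial that interpolates $F$ at the nodes $z_i$.

The circle $|z-1|=1-\kappa/2$ encloses $\kappa$ and all the nodes. Hermite's remainder formula on this circle reads
$$F(\kappa)-\sum_ia_iF(z_i)=\frac1{2\pi\mathrm i}\oint\frac{F(z)}{z-\kappa}\prod_j\frac{\kappa-z_j}{z-z_j}\,dz .$$
On the circle we have $|F(z)|\le(4/\kappa)^{k/2}$ and $|z-\kappa|\ge\kappa/2$. Each factor of the product satisfies
$$\left|\frac{\kappa-z_j}{z-z_j}\right|\le\frac{1-7\kappa/8}{1-5\kappa/8}\le1-\frac\kappa4 .$$
The error is thus at most $(2/\kappa)(4/\kappa)^{k/2}(1-\kappa/4)^L$. This is below $\eta$ for some $L=O(k+\log\frac1\eta)$, independently of $f$ and $w$.

Finally, $|\kappa-z_j|\le1$ and the nodes are equally spaced, so
$$\Gamma\le\sum_i\frac{(8L/\kappa)^{L-1}}{i!\,(L-1-i)!}=\frac{(16L/\kappa)^{L-1}}{(L-1)!}\le(16e/\kappa)^L.\qquad∎$$

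### E. Proof of Lemma 2

For $P_0<P$, write $g_0(t)=\frac12\log(1+P_0/t)$. Take $P_0$ close enough to $P$ that there are $R_2,r_1,r_2$ with
$$g_0(\gamma^2)<r_2<R_2,\qquad R_1+R_2<r_1<g_0(t_0).$$
Draw $2^{b+1}$ lists, each of $\lceil2^{kR_2}\rceil$ independent $\mathcal N(0,P_0I)$ points. Let $Q$ be the density of $\mathcal N(0,(P_0+\gamma^2)I)$.

Associate three quantities with each list:

- the probability, at variance $t_0$, that the transmitted point is not the nearest one;
- the SD between its output at variance $\gamma^2$ and $Q$;
- the fraction of its points with squared norm above $kP$.

At variance $t$, the information density is a sum of $k$ i.i.d. terms with mean $g_0(t)$ and exponential tails. Apply the random-code bounds of Section II with thresholds $kr_1$ and $kr_2$. By Chernoff's bound, all three quantities have expectation $2^{-\Omega(k)}$.

Fix a codebook for which their sum, averaged over the lists, is $2^{-\Omega(k)}$. Keep the better half of the lists and delete the points that violate the power constraint. This changes each remaining encoder by $2^{-\Omega(k)}$ in SD, and removing points only enlarges the other Voronoi cells.

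Each cell is convex and contains its own point. The probability of leaving it is therefore nondecreasing in $t$, which gives (i) for all $t\le t_0$. ∎

### F. Proof of Lemma 3

Choose $\sigma$ uniformly among affine maps. Its values at distinct arguments are uniform and pairwise independent. We use $m\le\eta mb$ throughout.

At most $2^m2^{10\eta mb}$ vectors have at most $10\eta m$ nonzero blocks. A union bound over the nonzero differences of arguments shows that (i) fails with probability at most
$$2^{\ell+\rho}\,2^{11\eta mb}\,2^{-mb}\le2^{1-5\eta mb}.$$

For (ii), split $p_s=q_s+r_s$ with $q_s=\min\{p_s,Q\}$, so that $\int r_s\le\eta$. The output density for a sequence $\mathbf s$ is
$$p_{\mathbf s}(\mathbf y)=\sum_{J\subseteq[m]}\ \prod_{j\in J}r_{s_j}(y_j)\prod_{j\notin J}q_{s_j}(y_j).$$
Let $\tilde p_{\mathbf s}$ be the part of this sum with $|J|\le2\eta m$. By Hoeffding's inequality, the omitted mass is at most $e^{-2\eta^2m}$.

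Every $\tilde p_{\mathbf s}$ is bounded by the same function,
$$\Lambda(\mathbf y)=\sum_{|J|\le2\eta m}\ \prod_{j\in J}\Big(\sum_sr_s(y_j)\Big)\prod_{j\notin J}Q(y_j),$$
and $\int\Lambda\le2^m2^{2\eta mb}\le2^{3\eta mb}$.

Let $\bar p$ be the average of $\tilde p_{\mathbf s}$ over all $\mathbf s$. Fix $c$ and $\mathbf y$. The random quantity $2^{-\rho}\sum_u\tilde p_{\sigma(c,u)}(\mathbf y)$ has mean $\bar p(\mathbf y)$. By pairwise independence, its variance is at most $2^{-\rho}\Lambda(\mathbf y)\bar p(\mathbf y)$. Since $\int\bar p\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\sigma\|P_{\mathbf Y|C=c}-\bar p\|_1\le e^{-2\eta^2m}+\int\sqrt{2^{-\rho}\Lambda\bar p}\le e^{-2\eta^2m}+2^{-m/2}.$$

The distance in (ii) is at most the average over $c$ of $\|P_{\mathbf Y|C=c}-\bar p\|_1$. By Markov's inequality, some $\sigma$ satisfies both (i) and (ii). ∎

### G. Proof of Theorem 5

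As in the one-way proofs of [9], we encode the witness so that it can be checked locally while a few of its bits reveal nothing. The encoding below combines additive sharing, as in [17], with Tseitin's parity constraints on a graph.

**Lemma 4.** From $\Phi$ one can compute in polynomial time a Boolean constraint system with at most $N=\mathrm{poly}(\lambda)$ variables and at most $N$ constraints, each on at most six variables. It has the following properties.

(i) If $\Phi$ is unsatisfiable, so is the system.

(ii) From a satisfying input of $\Phi$, one can efficiently sample a solution. Its restriction to any prescribed set of at most $\lambda$ variables can be sampled exactly and efficiently from $\Phi$ alone.

*Proof.* Convert $\Phi$ to NAND gates. It is satisfiable exactly when the gate equations $z_az_b+z_c+1=0$ and the equation $z_{\rm out}+1=0$ have a common solution over $\mathbb F_2$. Replace each wire variable by a sum of $d=2\lambda+1$ shares. Each equation becomes $v_1+\dots+v_D=0$, where $D=d^2+d+1$ and each $v_i$ is a constant or a product of at most two shares.

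Give each equation its own $D\times D$ grid graph, with one new variable per edge. The vertex $(i,i)$ has *charge* $v_i$, and all other vertices have charge $0$. At each vertex, require that the incident edge variables sum to the charge. These constraints involve at most six variables. Summing them over a grid recovers its equation, which proves (i).

On a connected graph, such constraints are solvable exactly when the charges sum to zero. Alice draws uniform shares of the true wire values, and then a uniform solution on each grid.

Now fix at most $\lambda$ variables, and let $I$ be the chosen edges of one grid. Call a row or column *touched* if it contains an edge of $I$. Since $|I|<D$, some row and some column are untouched. After deleting $I$, all untouched rows therefore lie in one main component.

Given the shares, the values on $I$ are uniform among those that extend to a solution. They extend exactly when, for each component, the values on the edges leaving it sum to its total charge. The condition for the main component follows from the others. Those involve only the $v_i$ of touched rows, of which there are at most $|I|$.

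Over all grids, the law of the chosen variables thus depends on at most $2\lambda<d$ shares. These shares are independent and uniform. The simulator draws them and assigns the resulting charges to the touched rows. In each grid it places a balancing charge in one untouched row, sets all other charges to zero, and samples a uniform solution by linear algebra. ∎

**Protocol.** Fix $\kappa>0$ with $E+\kappa<\gamma^2$, and let $\eta=1/(28N)$. Apply Lemma 2 with $t_0=E+\kappa$ and keep only two lists. For some $k=O(\log N)$, this encodes one bit with both bounds of that lemma at most $\eta$. Apply Lemma 1 in dimension $6k$ with accuracy $\eta$, which gives $\Gamma=\mathrm{poly}(N)$.

Alice samples $m=\lceil32\lambda N^2\Gamma^2\rceil$ independent solutions and transmits every bit with the inner code.

For constraint $j$, let $f_j$ indicate that the decoded bits of its blocks violate it. For each of the $m$ repetitions, Bob computes $T=\sum_j\hat f_j\in[-N\Gamma,N\Gamma]$. He accepts if the average of these $m$ values is at most $1/2$.

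**Properties (i) and (ii).** For honest Alice, Lemmas 1 and 2 give $\mathbb ET\le N(6\eta+\eta)=1/4$.

If $\Phi$ is unsatisfiable, condition on the vector $\mathbf w$ as in Appendix C. In each repetition, every decoding of $\mathbf w+Z_\kappa$ violates some constraint. So $\sum_j\mathbb Ef_j(\mathbf w+Z_\kappa)\ge1$, and Lemma 1 gives $\mathbb ET\ge1-N\eta\ge3/4$.

In both cases the repetitions are independent. By Hoeffding's inequality, Bob errs with probability at most $\exp(-m/(32N^2\Gamma^2))\le2^{-\lambda}$.

**Property (iii).** It suffices to simulate variance $\gamma^2$, since more noise can be added afterwards. Let $q=\min\{p_0,p_1\}$ and $\omega=1-\int q\le2\eta$.

A block carrying the bit $s$ can be generated as follows. With probability $\omega$, independently of $s$, it is *exposed* and drawn from $(p_s-q)/\omega$. Otherwise it is drawn from $q/(1-\omega)$. The probability that some repetition has more than $\lambda$ exposed blocks is at most
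$$m(N\omega)^\lambda\le m\,14^{-\lambda}\le2^{-\lambda}$$
for large $\lambda$.

The simulator first chooses the exposed blocks, and stops if a repetition has too many. Otherwise it samples their bits by Lemma 4(ii) and generates all blocks with exactly the right law.

This can be done efficiently, because $p_0$ and $p_1$ are mixtures of polynomially many Gaussians. For each block, draw $y\sim p_0$ and keep it as unexposed with probability $q(y)/p_0(y)$. Otherwise mark the block exposed, and later sample it by rejection from $p_s$. That step takes $1/\omega$ trials on average and is needed with probability at most $\omega$. The expected running time is therefore polynomial.

**The case $\delta^2\ge2\gamma^2$.** Suppose such a protocol exists. Given $\Phi$, run its simulator for variance $\gamma^2$, stopping at ten times its expected time bound. Add $Z_{\gamma^2}$ to the output and apply Bob's test. Reject if the simulator fails to produce a channel output.

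If $\Phi$ is satisfiable, this approximates an honest execution at the admissible variance $2\gamma^2$. The test then accepts with probability at least $0.9-2^{1-\lambda}$. If $\Phi$ is unsatisfiable, the simulator acts as a cheating Alice at variance $\gamma^2$, so the test accepts with probability at most $2^{-\lambda}$. ∎
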